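# Upper and Lower Bounds on the Gathering Time of Agents with Simple Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblivious agents in the plane draw a random heading once per unit of time, and advance only while they detect nobody behind them. For continuous motion with a sensing blind-zone of radius $\delta\le1$, Barel, Dagès, Manor and Bruckstein proved that $n$ agents with initial diameter $L\delta$ gather in expected time $O(n^5L)$. We improve this to $O(\min\{n^2L,\ L^3\log n\})$. For sufficiently large $n$ and $L$ we also construct slow initial constellations. They show that the factor $n^2$ is optimal among bounds linear in $L$, that the worst-case expected time is $\Theta(L^3\log n)$ when $n\ge L^{1+\varepsilon}$ for fixed $\varepsilon>0$, and that it is $\Omega(nL+n^3)$ when $n\le L$. In the last range a gap of order $\min\{n,L/n\}$ remains. We also settle the unit-jump version of the process, previously supported only by simulations: agents starting at distinct points in a disc of radius $r$ reach a disc of radius $1$ within $8nr$ steps in expectation.

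## 1. Introduction

We study how quickly a swarm gathers when each agent has a single bit of sensory input. The agents are anonymous and memoryless, and they have no communication and no shared coordinates. At every integer time each agent turns to a uniformly random heading. It may advance only if its sensor reports no agent behind it.

Gathering under other sensing restrictions is surveyed in [2]. For agents that see the positions of their neighbours, tight running times were obtained by Degener et al. [4] and Castenow et al. [3]. Two of our devices come from those papers: shrinking a swarm of size $D$ by about $1/D$ per stage, and using a regular polygon as a slow example. Rabinovich and Bruckstein [6] analysed a process on the line in which only the two extreme agents jump. Their variance computation is a one-dimensional precursor of ours.

The model considered here is due to Barel, Dagès, Manor and Bruckstein [1]. In its continuous version the agents have unit speed and do not sense peers within distance $\delta$. Let $D$ be the initial diameter and $L=D/\delta$. The main theorem of [1] gives gathering to a disc of radius $\delta$ in finite expected time. For $\delta\le1$ its bound has order $n^5L$ (see Appendix B). We know of no later improvement and of no lower bound.

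For $\delta\le1$ we prove that the diameter falls to $\delta$ in expected time

$$O\big(\min\{n^2L,\ L^3\log n\}\big).$$

In particular, for fixed $L$ the time grows only logarithmically with the number of agents. We complement this with lower bounds, valid once $n$ and $L$ are large enough. The resulting orders of the worst-case expected time are as follows.

| Range | Lower bound | Upper bound |
|---|---|---|
| $n\le L$ | $nL+n^3$ | $n^2L$ |
| $n=L$ | $n^3$ | $n^3$ |
| $n\ge L$ | $L^3$ | $L^3\log n$ |
| $n\ge L^{1+\varepsilon}$, $\varepsilon>0$ fixed | $L^3\log n$ | $L^3\log n$ |

The second row rules out every bound $f(n)L$ with $f(n)=o(n^2)$. The first row shows that the factor $1/\delta$, seen in the experiments of [1], is unavoidable.

In the discrete version the agents make unit jumps and have no blind-zone. Gathering in time proportional to $n$ was observed in [1], and its proof was left open. We treat this version first, because its short proof introduces the averaging over headings that the continuous case also needs.

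## 2. The discrete algorithm

### 2.1. Sensing and the Motion Law

There are $n\ge2$ agents at positions $p_1,\dots,p_n\in\mathbb R^2$, and $d_{ij}=\|p_i-p_j\|$. At each integer time they draw headings $u_1,\dots,u_n$ from the uniform distribution $\mu$ on the unit circle, independently of each other and of the past. Then

$$p_i(t+1)=p_i(t)+s_iu_i,$$

where $s_i=1$ if $u_i\cdot(p_j-p_i)>0$ for all $j\ne i$, and $s_i=0$ otherwise. Coincident agents would block each other forever, so we assume distinct initial positions. Almost surely the positions then remain distinct.

Let $\bar p$ be the centroid, and put $w(u)=u\cdot\bar p-\min_i u\cdot p_i$. Let $P$ be the perimeter of the convex hull, with a segment counted twice. Cauchy's perimeter formula states that

$$\int w\,d\mu=\frac{P}{2\pi}.\tag{1}$$

We also use the standard *drift bound*. Suppose $X_t\ge0$ is adapted, $N$ is a stopping time, and $X_t-X_{t+1}$ has conditional mean at least $a>0$ whenever $t<N$. Summing over $t$ gives $E[N]\le X_0/a$.

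### 2.2. Proof of Convergence

**Theorem 1.** *Suppose the initial positions are distinct, and let $r(t)$ be the radius of the smallest enclosing circle. For $r_0>\pi/4$, let $N$ be the first time at which $r(t)\le r_0$. Then*

$$\min_{x\in\mathbb R^2}\sum_i\big(\|p_i(0)-x\|-r_0\big)\ \le\ E[N]\ \le\ \frac{2\pi r_0}{4r_0-\pi}\,n\,r(0).$$

*For $r_0=1$ the upper bound is less than $8n\,r(0)$.*

*Proof.* Condition on the current constellation. For almost every $u$, exactly one agent $i(u)$ minimizes $u\cdot p_i$. Agent $i$ jumps exactly when $i(u_i)=i$. Hence, for every continuous $f$,

$$E\sum_i s_if(p_i,u_i)=\int f(p_{i(u)},u)\,d\mu(u).\tag{2}$$

Let $V=\sum_i\|p_i-\bar p\|^2$, and let $V'$ be its value after the step. The centroid minimizes the sum of squared distances, so $V\le nr^2$ and

$$V'\le V+\sum_i s_i\big(2u_i\cdot(p_i-\bar p)+1\big).$$

By (1) and (2), $E[V-V']\ge P/\pi-1$.

We recall why $P\ge4r$. If $a$ and $b$ split the boundary of the hull into arcs of equal length, every boundary point $x$ satisfies $\|x-a\|+\|x-b\|\le P/2$. So $x$ lies within $P/4$ of $(a+b)/2$.

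While $r>r_0$, concavity of the square root now gives

$$E\big[\sqrt V-\sqrt{V'}\big]\ge\frac{(4/\pi-1/r_0)\,r}{2\sqrt V}\ge\frac{4r_0-\pi}{2\pi r_0\sqrt n}.$$

The drift bound yields the upper estimate.

Taking $f=1$ in (2) shows that the mean number of jumps per step is one. The expected number of jumps before time $N$ is therefore $E[N]$. If the final disc has centre $x$, agent $i$ has jumped at least $\|p_i(0)-x\|-r_0$ times. This gives the lower estimate. ∎

For many agents spread uniformly over a $50\times50$ square, with $r_0=1$, the lower estimate is about $18n$. The time measured in [1] is about $20n$. Taking $f(p,u)=u$ in (2) also shows that the centroid is a martingale, so the discrete swarm wanders without bias.

## 3. Continuous-time dynamics

Each heading is now kept for a unit time-interval. In [1], agent $i$ rests if some $j$ has $d_{ij}>\delta$ and $u_i\cdot(p_j-p_i)\le0$. Otherwise it has velocity $u_i$. Agents with $d_{ij}>\delta$ are called *separated*.

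This law is discontinuous and need not have a classical solution. That happens, for example, when an agent reaches distance $\delta$ from a resting agent behind it. We therefore allow any speed in $[0,1]$ in the boundary cases.

A motion is *admissible* if the paths are Lipschitz, new headings are independent of the past, and at almost every time $\dot p_i=s_iu_i$ with $s_i\in[0,1]$ and

- **(M1)** $s_i=0$ if some $j$ has $d_{ij}>\delta$ and $u_i\cdot(p_j-p_i)<0$;
- **(M2)** $s_i=1$ if every $j$ with $d_{ij}\ge\delta$ has $u_i\cdot(p_j-p_i)>0$.

Every solution of the law in [1] is admissible. The two conditions describe disjoint open sets, so the allowed velocities form a bounded upper semicontinuous map with nonempty compact convex values. Solutions therefore exist from every constellation [5, §7]. Our results hold for all admissible motions.

The first lemma is from [1]. It uses only (M1).

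**Lemma 2.** *For every pair $i,j$, the quantity $\max\{d_{ij},\delta\}$ is nonincreasing.*

*Proof.* At almost every time with $d_{ij}>\delta$,

$$-\frac{d}{dt}d_{ij}^2=2s_i\,u_i\cdot(p_j-p_i)+2s_j\,u_j\cdot(p_i-p_j),\tag{3}$$

and both terms are nonnegative by (M1). When $d_{ij}\le\delta$, the Lipschitz function $\max\{d_{ij},\delta\}$ is at its minimum, so its derivative vanishes wherever it exists. ∎

Below, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1. Proof of Convergence

**Theorem 3.** *Let $n\ge2$ and $\delta>0$, and let the initial diameter be at most $D=L\delta$, where $L>1$. For every admissible motion, the first time $T$ at which the diameter is at most $\delta$ satisfies*

$$E[T]\le C\max\{1,\delta\}\,\min\{n^2L,\ L^3\ln n\}.$$

*The diameter remains at most $\delta$ after time $T$.*

The last assertion follows from Lemma 2. We prove the logarithmic bound first, since it also handles the final phase of the other bound. Put $\lambda=\min\{\delta,1\}$, so that $\delta/\lambda=\max\{1,\delta\}$.

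#### 3.1.1. Preliminaries

An agent at one end of a nearly diametral pair can advance towards the other end, however crowded its surroundings are.

**Lemma 4.** *Suppose the diameter at an integer time is at most $D$, where $D>\delta$. The expected further time until it is at most $\delta$ is at most $960\pi D^3\ln n/(\delta^2\lambda)$.*

*Proof.* Put $\eta=\delta\lambda/(40D)$ and $\phi=\delta/(8D)$. Suppose that at an integer time $t_0$ the diameter is at most $a$, where $\delta<a\le D$. Let $b=\max\{a-\eta,\delta\}$. We claim that if $d_{ij}(t_0)>b$ and $u_i$ is within angle $\phi$ of $p_j(t_0)-p_i(t_0)$, then $d_{ij}(t_0+1)\le b$.

Suppose not. By Lemma 2, throughout the time-interval $d_{ij}>b$ and all distances are at most $a$. The unit vector $e=(p_j-p_i)/d_{ij}$ has speed at most $2/\delta$. So on $[t_0,t_0+2\eta]$,

$$\|u_i-e\|\le\phi+\frac{4\eta}{\delta}<\frac{\delta}{4D}.\tag{4}$$

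At any such time, an agent $l$ with $d_{il}\ge\delta$ satisfies

$$2d_{ij}\,e\cdot(p_l-p_i)=d_{il}^2+d_{ij}^2-d_{jl}^2\ge d_{il}^2-2D\eta\ge\tfrac12d_{il}^2.$$

Thus $e\cdot(p_l-p_i)\ge d_{il}\,\delta/(4D)$, and (4) gives $u_i\cdot(p_l-p_i)>0$. By (M2), agent $i$ has full speed on $[t_0,t_0+2\eta]$. By (3) and (4), $d_{ij}$ decreases there at rate at least $3/4$. It loses at least $3\eta/2>a-b$, a contradiction. This proves the claim.

Consequently, in each time-interval, a pair at distance greater than $b$ comes permanently within distance $b$ with conditional probability at least $q=\phi/\pi$. By a union bound over pairs, the expected number of time-intervals until the diameter is at most $b$ is at most

$$\sum_{t\ge0}\min\Big\{1,\binom n2e^{-qt}\Big\}\le\frac{2+\ln\binom n2}{q}\le\frac{3\ln n}{q}.$$

At most $\lceil(D-\delta)/\eta\rceil\le D/\eta$ such stages are needed. Multiplying the two bounds proves the lemma. ∎

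For the other bound we follow [1] in keeping headings away from the edge normals of the hull. We use all corners of the hull together, where [1] uses only the sharpest one.

Put $\gamma=1/(2n)$ and $\tau=\lambda/(20n)$. Consider a constellation of positive diameter at an integer time $t_0$. Call a direction $u$ *regular* if it makes an angle of at least $\gamma$ with every inward edge normal of the hull, where a segment has two edges. There are at most $n$ edges, so the other directions have $\mu$-measure at most $1/(2\pi)$. Let $i(u)$ be the least index minimizing $u\cdot p_i(t_0)$.

**Lemma 5.** *If $u_i$ is regular and $i(u_i)=i$, then agent $i$ has full speed on $[t_0,t_0+\tau]$. During this period $u_i\cdot(p_j-p_i)$ keeps at least half its initial value, for every $j$ with $d_{ij}(t_0)\ge\delta/2$.*

*Proof.* At time $t_0$, agent $i$ minimizes $v\cdot p$ for every $v$ within angle $\gamma$ of $u_i$. Hence

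$$u_i\cdot(p_j-p_i)\ge d_{ij}\sin\gamma\ge\frac{2d_{ij}}{5n}\qquad\text{for all }j.$$

If $d_{ij}(t_0)\ge\delta/2$, the left side is at least $4\tau$, and it changes by at most $2\tau$ during the period. All other agents stay at distance less than $\delta/2+2\tau<\delta$ from agent $i$. So (M2) applies throughout. ∎

#### 3.1.2. The Lyapunov Function

Define

$$U=\sum_{i<j}\max\{d_{ij}^2-\delta^2,\ 0\}.$$

**Lemma 6.** *If the diameter $\Delta$ at an integer time exceeds $8\pi\delta$, the conditional expected decrease of $\sqrt U$ in the next time-interval is at least $\sqrt2\,\tau/(8\pi)$.*

*Proof.* By (3), almost everywhere

$$-\dot U=2\sum_i\ \sum_{j:\,d_{ij}>\delta}s_i\,u_i\cdot(p_j-p_i),$$

and every summand is nonnegative.

Let $i$ be as in Lemma 5. Agents at initial distance at least $2\delta$ from $i$ remain separated from it for time $\tau$. So the summands with first index $i$ decrease $U$ by at least

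$$\tau\sum_{j:\,d_{ij}\ge2\delta}u_i\cdot(p_j-p_i)\ \ge\ \tau n\big(w(u_i)-2\delta\big),$$

where positions are taken at the start of the time-interval.

Sum over $i$ and average as in (2). Using (1), $P\ge2\Delta$ and $0\le w\le\Delta$, the expected decrease of $U$ is at least

$$\tau n\int_{\text{regular}}(w-2\delta)\,d\mu\ \ge\ \tau n\Big(\frac\Delta\pi-\frac\Delta{2\pi}-2\delta\Big)\ \ge\ \frac{\tau n\Delta}{4\pi}.$$

The decrease of $\sqrt U$ is at least that of $U$ divided by $2\sqrt U$, and $2\sqrt U\le\sqrt2\,n\Delta$. ∎

*Proof of Theorem 3.* Lemma 4 gives the bound with $L^3\ln n$.

Initially $\sqrt U\le nD/\sqrt2$. By Lemma 6 and the drift bound, the diameter falls to $8\pi\delta$ within $4\pi nD/\tau=80\pi n^2D/\lambda$ time-intervals in expectation. Applying Lemma 4 from then on gives

$$E[T]\le\max\{1,\delta\}\,\big(80\pi n^2L+C\ln n\big).$$

Since $\ln n\le n^2L$, the theorem follows. ∎

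### 3.2. Lower Bounds and System Behaviour

Let $T'$ be the first time at which the diameter is at most $2\delta$. The time needed to enter a disc of radius $\delta$ lies between $T'$ and $T$. So both our upper and lower bounds apply to the gathering time of [1].

**Theorem 7.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $\delta>0$ and $n,L\ge n_0$. Put $\nu=\min\{n,L\}$.*

1. *There is a constellation of $n$ distinct points, of diameter at most $L\delta$, from which every admissible motion has $E[T']\ge c(\nu L+\nu^3)$.*
2. *If $n\ge L\ln^3L$, there is such a constellation from which every admissible motion has $E[T']\ge cL^3\ln(n/L)$.*

#### 3.2.1. The Ring

Let $R=L\delta/2$ and $k\le L/2$, so that $\delta\le R/k$. On the circle of radius $R$ about the origin, take $k$ equally spaced arcs of length $\delta$. Place a *group* of $m$ agents on each arc. Throughout, $k$ exceeds a sufficiently large absolute constant.

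Put any remaining agents anywhere in the disc. We use only (M1), which holds for every subset of the swarm. We may therefore ignore the extra agents, and "agent" will mean an agent of the ring.

By Lemma 2, members of one group always stay within $\delta$ of each other. Members of consecutive groups stay within $\sigma=7.3R/k$. Let $\zeta$ be the first time at which some agent has norm $R/2$. Put

$$\omega=\frac{15}{k},\qquad \alpha=3\omega,\qquad \rho(t)=\min_{\text{groups }G}\ \max_{i\in G}\|p_i(t)\|.$$

**Lemma 8.**

- **(a)** *Up to time $\zeta$ the diameter exceeds $R/2$. In particular $T'\ge\zeta$.*
- **(b)** *For almost every $t<\zeta$, if $s_i>0$ then $-u_i\cdot p_i\ge\rho\cos\alpha$. On $[0,\zeta]$ each $\|p_i\|$ is nonincreasing and at least $\rho\cos\alpha$.*
- **(c)** *If $\zeta<\infty$, then at time $\zeta$ there are at least $k/30$ agents of norm at most $3R/4$ whose mutual distances exceed $2\delta$.*

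The proof is deterministic and is given in Appendix A. It remains to bound $Z=E\lceil\zeta\rceil$ from below. We may assume that $Z$ is finite.

#### 3.2.2. Groups of Three

**Lemma 9.** *If $m=3$, then $Z\ge c(kL+k^3)$.*

*Proof.* Call an agent *sparse* at time $t$ if at most $M=180$ agents, itself included, lie within $\delta$ of it. The discs of radius $\delta$ about the agents in Lemma 8(c) are disjoint. At most $3k/M=k/60$ of these discs contain more than $M$ agents. So there is a random set $I$ of at least $k/60$ agents that are sparse at time $\zeta$ and have each travelled at least $R/4$. By Lemma 2 they were sparse at all earlier times.

For an integer $t<\zeta$, let $h_i(t)$ be the distance travelled by agent $i$ during $[t,\min\{t+1,\zeta\}]$. Then

$$\sum_{t<\zeta}\sum_{i\in I}h_i(t)\ge\frac{kR}{240}.\tag{5}$$

We show that few sparse agents move in a time-interval, and then bound the length of their moves in two ways.

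*Step 1: few sparse agents move.* Condition on the past at an integer time $t<\zeta$. Suppose two separated agents are each strictly behind the other. By (M1) neither moves while this open condition holds, so both rest for the entire time-interval.

Hence $h_i>0$ implies the following event $A_i$: at time $t$, every $j$ with $d_{ij}>\delta$ and $u_i\cdot(p_j-p_i)<0$ has $u_j\cdot(p_i-p_j)\ge0$.

Let $r_i(u)$ be the number of agents $j$ with $u\cdot p_j<u\cdot p_i$. For sparse $i$, independence of the headings gives

$$\Pr(A_i\mid u_i)\le2^{M-r_i(u_i)}.$$

For all but finitely many $u$, agents with equal values of $r_i(u)$ occupy the same point. So each value is taken by at most $M$ sparse agents. Therefore

$$\sum_{i\text{ sparse}}\Pr(A_i)\le\sum_{i\text{ sparse}}E\sqrt{\Pr(A_i\mid u_i)}\le M\sum_{r\ge0}2^{(M-r)/2}\le C.\tag{6}$$

*Step 2: an agent is held back by its own group.* Keep the same conditioning. If $j$ is another member of the group of $i$, then $\|h_iu_i-h_ju_j\|\le2\delta$. So if $h_i>y\delta$ with $y\ge2$, the angle between $u_i$ and $u_j$ is at most $\arcsin(2/y)$. Given $u_i$, this has probability at most $1/y$.

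There are two such agents $j$, and $A_i$ does not involve their headings. Thus

$$E[h_i]\le\delta\Pr(A_i)\Big(2+\int_2^\infty y^{-2}\,dy\Big)=\tfrac52\,\delta\Pr(A_i).$$

Sum over all sparse agents and all $t<\zeta$. By (5) and (6), $kR/240\le C\delta Z$. That is, $Z\ge ckL$.

*Step 3: an agent is held back by a resting neighbour.* Number the $3k$ agents cyclically, group by group, so that $d_{i,i+J}\le J\sigma$ at all times.

Call agent $j$ *outward* at an integer time $t<\zeta$ if $u_j\cdot p_j(t)\ge0$. Given the past, these events are independent and have probability $1/2$. Moving along $u_j$ preserves the inequality, so Lemma 8(b) shows that an outward agent has $h_j(t)=0$.

For $i\in I$, let $J_i(t)$ be the least $J\in\{1,\dots,3k-1\}$ such that agent $i+J$ is outward at time $t$ and $d_{i,i+J}(\zeta)>\delta$. If there is none, put $J_i(t)=3k$. We claim that for each $i\in I$ and each $J$,

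$$\sum_{t<\zeta:\ J_i(t)=J}h_i(t)^2\le(J\sigma)^2.\tag{7}$$

Suppose $J_i(t)=J<3k$ and $h=h_i(t)>0$, and put $j=i+J$. By Lemma 2, agents $i$ and $j$ are separated throughout $[0,\zeta]$, and their distance is nonincreasing there. In the period considered, agent $j$ rests, and (M1) forbids $i$ to advance with $j$ strictly behind it. Hence $u_i\cdot(p_j(t)-p_i(t))\ge h$. So $d_{ij}^2$ decreases by

$$2h\,u_i\cdot\big(p_j(t)-p_i(t)\big)-h^2\ge h^2.$$

Summing over $t$ gives (7). For $J=3k$, use the origin in place of $p_j$. This is justified by Lemma 8(b) and $R\le3k\sigma$.

Let $N_J$ count the pairs $(i,t)$ with $i\in I$, $t<\zeta$, $h_i(t)>0$ and $J_i(t)=J$. For such a pair, $i$ is sparse at time $t$ and $A_i$ occurs. Since $i$ is sparse at time $\zeta$, the following event $B_{i,J}$ also occurs: at most $M$ of the agents $i+1,\dots,i+J-1$ are outward at time $t$. These three necessary conditions involve only the positions and headings at time $t$.

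Condition on the past, and let $X$ be the number of outward agents among these $J-1$. It is binomial and independent of $u_i$, so

$$\Pr(B_{i,J}\mid u_i)\le2^ME[2^{-X}]=2^M(3/4)^{J-1}.$$

Use $\Pr(A\cap B)\le\sqrt{\Pr(A)\Pr(B)}$ conditionally on $u_i$, apply (6), and sum over $t<\zeta$. This gives

$$E[N_J]\le C\,(3/4)^{J/2}Z.$$

By (5), (7) and the Cauchy–Schwarz inequality,

$$\frac{kR}{240}\le\sum_{J}J\sigma\sqrt{3kN_J}.$$

Taking expectations and using Jensen's inequality gives $kR\le C\sigma\sqrt{kZ}$. Since $\sigma=7.3R/k$, we obtain $Z\ge ck^3$. Together with Step 2, this proves the lemma. ∎

#### 3.2.3. Large Groups

A large group advances only after each of its members has drawn a nearly radial heading. Waiting for the last member costs a logarithmic factor.

**Lemma 10.** *If $m\ge\ln^3k$, then $Z\ge ck^3\ln m$.*

*Proof.* Let $\kappa=\cos\alpha$, $H=\lfloor1/(4\alpha^2)\rfloor$ and $\rho_\ell=R\kappa^{2\ell}$. Then

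$$\rho_H\ge R(1-H\alpha^2)\ge\tfrac34R,$$

whereas Lemma 8(b) gives $\rho(\zeta)\le R/(2\kappa)<3R/4$. The function $\rho$ is continuous and nonincreasing. It therefore first reaches the values $\rho_\ell$ at times $0=t_0<\dots<t_H<\zeta$.

Call a heading $u_i$ *central* if, when it is drawn, it is within angle $2\alpha$ of $-p_i$. If $p_i=0$, use a fixed direction instead. Given the past, each heading is central with probability $q=2\alpha/\pi$. So these events are independent over agents and time-intervals.

Fix $\ell<H$. At time $t_\ell$ all norms are at least $\kappa\rho_\ell$. At time $t_{\ell+1}$ all members of some group have norm at most $\kappa^2\rho_\ell$. Each member $i$ of this group therefore moves, during a set of times of positive measure in $(t_\ell,t_{\ell+1})$, while $\|p_i\|\le\kappa\rho_\ell$. At almost every such time, Lemma 8(b) gives

$$-u_i\cdot p_i\ge\kappa\rho_{\ell+1}\ge\kappa^2\|p_i\|\ge\|p_i\|\cos2\alpha.$$

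Tracing the agent back along its line of motion can only decrease the angle between $u_i$ and $-p_i$. So its current heading is central. Thus every member of some group holds a central heading at some time in $(t_\ell,t_{\ell+1})$.

Let $W=\lfloor\ln m/(4q)\rfloor$. The probability that every member of a given group draws a central heading in $W$ given consecutive time-intervals is

$$\big(1-(1-q)^W\big)^m\le\exp\big(-me^{-2qW}\big)\le e^{-\sqrt m}.$$

Take a union bound over the $k$ groups and the $HW$ windows that start at integer times below $HW$. The total is at most $k^4(\ln m)e^{-\sqrt m}$. This is at most $1/2$, because $k\le\exp(m^{1/3})$ and $m$ is large.

On the complementary event, either $\zeta\ge HW$, or $t_{\ell+1}-t_\ell>W-1$ for every $\ell<H$. In both cases $\zeta\ge H(W-1)\ge ck^3\ln m$. ∎

*Proof of Theorem 7.* By Lemma 8(a), $E[T']\ge Z-1$. For the first part, apply Lemma 9 with $k=\min\{\lfloor n/3\rfloor,\lfloor L/2\rfloor\}$. For the second, apply Lemma 10 with $k=\lfloor L/2\rfloor$ and $m=\lfloor n/k\rfloor\ge n/L$. ∎

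These bounds also give a precise sense in which the blind-zone is necessary, as suggested in [1]. A motion without a blind-zone satisfies (M1) for every $\delta>0$. Fix $D$ and $n\ge n_0$, and let $\delta\to0$ in Lemmas 8(a) and 9. It follows that, without a blind-zone, the expected time to reach diameter $D/4$ is unbounded over constellations of $n$ distinct points of diameter at most $D$.

## 4. Conclusion

For $\delta\le1$, the continuous process gathers in expected time $O(\min\{n^2L,L^3\log n\})$. For large $n$ and $L$, this is the exact worst-case order when $n$ is comparable to $L$ and when $n\ge L^{1+\varepsilon}$. It is within a factor $O(\log n)$ of the worst case whenever $n\ge L$. The linear growth in $n$ seen in the continuous simulations of [1] therefore cannot persist as $n\to\infty$ with $L$ fixed. For the discrete process, Theorem 1 confirms the observed linear growth.

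The main remaining question concerns $L$ much larger than $n$, where the worst case lies between $nL+n^3$ and $n^2L$. Improving our upper bound there appears to require control of how often two agents at distance close to $\delta$ obstruct each other.

## Appendix A. Proof of Lemma 8

Let $t\le\zeta$. Two points of norm at least $R/2$ that subtend an angle $\theta\in[0,\pi]$ at the origin are at distance at least

$$R\sin(\theta/2)\ge R\theta/\pi.\tag{8}$$

Fix one agent in each group, and join these agents cyclically. The edges of this polygon have length at most $\sigma<R/2$, so it avoids the origin during $[0,\zeta]$. Its winding number about the origin therefore remains $1$, and every ray from the origin meets an edge.

By (8), an edge subtends an angle of at most $23/k$, and two members of one group subtend at most $\pi/k$. Take the endpoint of the edge that is nearer in angle to the ray. This gives, for every direction $\theta$, a group $G(\theta)$ whose members all have polar angle within $\omega$ of $\theta$.

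If $\theta$ and $\theta'$ are at least $3\omega$ apart, then by (8) every member of $G(\theta)$ is at distance at least $R\omega/\pi>2\delta$ from every member of $G(\theta')$.

**(a)** By (8), members of $G(0)$ and $G(\pi)$ are at distance at least $R\cos\omega>R/2>2\delta$.

**(b)** Suppose $s_i>0$ at a time when (M1) holds, and let $\theta$ be the direction of $-u_i$. Take a member of largest norm from each of $G(\theta-2\omega)$ and $G(\theta+2\omega)$. They are more than $2\delta$ apart, so one of them, say $j$, is separated from $i$. By (M1),

$$-u_i\cdot p_i\ge-u_i\cdot p_j\ge\rho\cos3\omega>0.$$

Hence all norms are nonincreasing, and so is $\rho$. An agent that has not moved has norm $R\ge\rho$. For any other agent, $\|p_i\|\ge\rho\cos\alpha$ holds at times arbitrarily close to the end of its latest motion. The inequality persists while the agent rests, because $\rho$ does not increase.

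**(c)** Let agent $i$ have norm $R/2$ at time $\zeta$, and let $u$ be its heading just before $\zeta$. There are times arbitrarily close to $\zeta$ at which $s_i>0$ and (M1) holds. At these times every agent $j$ satisfies $-u\cdot p_j\le\|p_i\|+\delta$. In the limit,

$$-u\cdot p_j(\zeta)\le R/2+\delta\qquad\text{for all }j.$$

Choose directions spaced $3\omega$ apart within angle $\pi/4-\omega$ of $-u$. There are at least $\pi k/90-2/3\ge k/30$ of them. For each such direction $\theta$, take one member of $G(\theta)$. These agents are more than $2\delta$ apart, and each has norm at most $\sqrt2\,(R/2+\delta)\le3R/4$. ∎

## Appendix B. The order of the earlier bound

For $\delta\le1$, the bound given in [1] is

$$8n\left\lceil\frac{n(n-1)L}{2\big(1-\sqrt{1+\tan^2x-2\tan x\sin2x}\,\big)}\right\rceil,\qquad x=\frac{\pi}{4n}.$$

The expression under the root is $1-3x^2+O(x^4)$. The bound is therefore asymptotic to $\frac{128}{3\pi^2}n^5L$. The arXiv text describes it as $O(n^3)$ in its discussion of the simulations, but the numerical value it reports for $n=10$ agrees with the formula above.

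## References

[1] A. Barel, T. Dagès, R. Manor and A. M. Bruckstein, *Probabilistic gathering of agents with simple sensors*, SIAM J. Appl. Math. 81 (2021), 620–640. arXiv:1902.00294.

[2] A. Barel, R. Manor and A. M. Bruckstein, *Come together: Multi-agent geometric consensus*, arXiv:1902.01455, 2019.

[3] J. Castenow, J. Harbig, D. Jung, P. Kling, T. Knollmann and F. Meyer auf der Heide, *A unifying approach to efficient (near)-gathering of disoriented robots with limited visibility*, arXiv:2206.07567, 2022.

[4] B. Degener, B. Kempkes, T. Langner, F. Meyer auf der Heide, P. Pietrzyk and R. Wattenhofer, *A tight runtime bound for synchronous gathering of autonomous robots with limited visibility*, Proc. 23rd ACM SPAA, 2011, 139–148.

[5] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[6] D. Rabinovich and A. M. Bruckstein, *Erratic extremism causes dynamic consensus*, arXiv:1809.06049, 2018.
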